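\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Vor}{\operatorname{Vor}}

\begin{document}
\title{Degree and bias in efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The bias of a fitted distribution is shown to control the algebraic degree of the likelihood equations. Take a regular exponential family on any sample space, and suppose that some efficient estimator with values in the family has bias $o(1/N)$ on an open set of parameters. Then the sufficient statistic takes finitely many values and the maximum likelihood fitted counts are products of integer powers of marginal totals. The family is therefore algebraic, it has ML degree one, and maximum likelihood is exactly unbiased at every sample size. This classifies the exponential families which are minimal submanifolds in the Fisher metric.

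For curved models on a finite sample space we find the cost of removing the bias. An estimator which stays in the model and has locally uniform bias $o(1/N)$ must pay, on top of the Cram\'er--Rao bound, the support function of a Voronoi cell at minus the mean curvature. For algebraic models containing the point masses, an exactly unbiased randomized estimator attains this bound at all nonsingular points. If the estimator may leave the model, then every irreducible algebraic model has an exactly unbiased rational estimator which is second-order efficient at generic points.
\end{abstract}

\section{Introduction}

Information geometry expresses the bias and efficiency of an estimator through curvatures of the model. Algebraic statistics measures the difficulty of computing an estimator by the number of complex solutions of its equations. For the maximum likelihood estimator (MLE) this number is the ML degree. Kobayashi and Wynn \cite{kw} connected the two subjects by lowering the degree of the likelihood equations while keeping second-order efficiency. In their discussion they suggested that degree may have to be traded against bias. The present paper takes up that suggestion.

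The $1/N$ bias of any chosen coordinate can be removed by a standard correction. We study the bias of the fitted distribution, which does not depend on coordinates. It cannot always be removed by an efficient estimator that takes its values in the model, as the estimators of \cite{kw} do. The obstruction is the mean curvature of the model for the mixture connection.

Our main result, Theorem \ref{thm:main}, determines all regular exponential families for which this obstruction vanishes. Nothing algebraic is assumed, and the sample space is arbitrary. The conclusion is that the data form a table of counts $X_j$ and that the MLE of the expected counts is
\begin{equation}\label{eq:totals}
\hat\mu_j=\prod_{S\ni j}X_S^{\kappa_S},\qquad X_S=\sum_{i\in S}X_i,
\end{equation}
with integer exponents $\kappa_S$. This is the shape of the familiar formula ``row total times column total over grand total''. In these families the MLE is exactly unbiased for every $N$. In every other exponential family, and in particular in every log-linear model of ML degree two or more, no efficient estimator in the model has bias $o(1/N)$ on an open set. The key to the proof is that the curvature condition, although nonlinear, forces the entropy function to satisfy a linear differential system with constant coefficients.

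Two further results concern curved models on a finite sample space. Theorem \ref{thm:rational} shows that the obstruction disappears if the estimator may leave the model. For an irreducible algebraic model there is then a rational function of the counts which is exactly unbiased and, at generic points, second-order efficient. Theorem \ref{thm:price} bounds from below the extra mean squared error of an estimator which stays in the model and has locally uniform bias $o(1/N)$. The bound is attained at the nonsingular points of algebraic models containing the point masses, such as discrete graphical models. Curvature enters this bound at first order, whereas in the classical theory it enters the variance at second order.

The closest earlier work is the following. The role of the mixture curvature in the bias of plug-in distributions is known from Amari \cite{amari} and Komaki \cite{komaki}, and Cordeiro and McCullagh \cite{cm} give the bias for generalized linear models. Formula (\ref{eq:totals}) is classical for decomposable graphical models \cite{lauritzen}, and Geiger, Meek and Sturmfels \cite{gms} showed that no other undirected graphical model has a rational MLE. Huh \cite{huh} and Duarte, Marigliano and Sturmfels \cite{dms} describe all discrete models with rational MLE by Horn matrices. In their language, (\ref{eq:totals}) says that each row of the Horn matrix is a multiple of a 0/1 vector. These papers start from rationality, which here is a conclusion. Mano and Takayama \cite{mt} compare the MLE of a log-linear model with the minimum variance unbiased estimator, for the purpose of sampling from conditional distributions. The two agree for decomposable graphical models, and their agreement is tied to rationality of the MLE. Theorem \ref{thm:main} identifies all the models in which they agree, and needs only the leading term of the bias to do so.

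The Cram\'er--Rao bound under constraints is treated in \cite{gh}. Unbiased estimators with restricted range often fail to exist \cite{hoeffding,sls}, and Theorem \ref{thm:price} is a quantitative counterpart of this fact. Our constructions borrow two ideas. One is Wijsman's method of turning polynomial constraints into unbiased estimators of zero \cite{wijsman}; see also \cite{km}, and \cite{mccormack} for related methods in testing. The other is unbiased random rounding with least variance, known as dual quantization \cite{pw}.

Section 2 gives the geometric background, and Section 3 contains the classification. Sections 4 and 5 treat curved models, and Section 6 gives examples.

\section{Statistical manifolds and bias of estimators}

\subsection{Exponential family and estimators}

Consider $N$ independent observations from
$$\diff P(y\mid\theta)=\exp(\theta\cdot T(y)-\psi(\theta))\,\diff\nu(y),\qquad T(y)\in\R^d,\quad d\ge1 .$$
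The family is assumed \emph{regular}: its natural parameter space is open, and $T$ is not almost everywhere confined to an affine hyperplane. The expectation parameter $\eta=E[T]$ ranges over an open convex set $\mathcal E$. We write $p_\eta$ for the density, $\Sigma(\eta)$ for the covariance of $T$, and $\bar T$ for the sample mean. See \cite{bn} for these facts.

An \emph{estimator in the family} is a statistic $\hat\eta_N\in\R^d$, possibly randomized, together with a fitted distribution $\hat P_N$. The latter has density $p_{\hat\eta_N}$ when $\hat\eta_N\in\mathcal E$, and may be any probability distribution otherwise. The MLE has $\hat\eta_N=\bar T$. An estimator is \emph{efficient} at $\eta$ if $N E_\eta|\hat\eta_N-\bar T|^2\to0$. It has \emph{bias $o(1/N)$} at $\eta$ if, for every bounded measurable $\varphi$,
$$N\Big(E_\eta\int\varphi\,\diff\hat P_N-\int\varphi\,p_\eta\,\diff\nu\Big)\longrightarrow0 .$$

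Suppose that $T$ takes, almost everywhere, finitely many distinct values $t_1,\dots,t_n$. The family is then a log-linear model. We call the sets $\{T=t_j\}$ \emph{cells} and write $X_j$ for their counts. The distribution within a cell does not depend on the parameter. For a nonempty set $S$ of cells, $X_S$ is called a \emph{marginal total} if the indicator of $S$ is an affine function of $T$. The fitted counts $\hat\mu_j$ of the MLE satisfy
\begin{equation}\label{eq:birch}
\sum_j\hat\mu_j\,(1,t_j)=\sum_jX_j\,(1,t_j).
\end{equation}
They depend only on the right-hand side, and extend continuously to all nonnegative real $X$ \cite[Section 9.3]{bn}. We use this extension as the MLE when $\bar T\notin\mathcal E$.

\subsection{Mean curvature}

For any smooth family of densities $p(u)$ with Fisher metric $g_{ab}$, put
\begin{equation}\label{eq:H}
H=g^{ab}(\partial_a\partial_bp)^\perp .
\end{equation}
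Repeated indices are summed, and $\perp$ removes the component tangent to the family in the inner product $\int ff'/p\,\diff\nu$. This is the trace of the $m$-embedding curvature \cite{amari}, and we call it the \emph{mean curvature}. An exponential family has zero $e$-curvature, and the Levi-Civita connection is the average of the $e$- and $m$-connections. So for an exponential family, $H=0$ means that it is a minimal submanifold in the Fisher metric.

In an exponential family use $\eta$ as the coordinate, so that $(g^{ab})=\Sigma$. Since $\int(1,T)p_\eta\,\diff\nu=(1,\eta)$ is affine in $\eta$, the second derivatives of $p_\eta$ are already orthogonal to the family. Thus $H=\tr(\Sigma\nabla^2p_\eta)$.

\begin{lemma}\label{lem:bias}
If an estimator in an exponential family is efficient and has bias $o(1/N)$ at $\eta$, then $H=0$ at $\eta$.
\end{lemma}
\begin{proof}
Let $F(\eta)=\int\varphi p_\eta\,\diff\nu$ and $\delta=\hat\eta_N-\eta$. As $\varphi$ is bounded,
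$$\int\varphi\,\diff\hat P_N=F+\nabla F\cdot\delta+\tfrac12\delta^\top\nabla^2F\,\delta+O(\min\{|\delta|^2,|\delta|^3\}),$$
with $F$ and its derivatives taken at $\eta$. By efficiency, $N|\delta|^2$ is uniformly integrable and $NE[\delta\delta^\top]\to\Sigma$. Hence
$$N\Big(E\int\varphi\,\diff\hat P_N-F\Big)=N\,\nabla F\cdot E[\delta]+\tfrac12\int\varphi H\,\diff\nu+o(1).$$
If $H\ne0$, it is not a linear combination of the functions $\partial_ap_\eta$. Some bounded $\varphi$ then has $\nabla F=0$ and $\int\varphi H\,\diff\nu\neq0$, contrary to the assumption on the bias. \qed
\end{proof}

It is convenient to let the total mass vary. Put $r=d+1$, $a=a(y)=(1,T(y))\in\R^r$ and $\Psi(\vartheta)=\int e^{\vartheta\cdot a}\diff\nu$. The map $\vartheta\mapsto b=\nabla\Psi(\vartheta)$ is an analytic diffeomorphism onto the open convex cone $\mathcal C=\{s(1,\eta):s>0,\ \eta\in\mathcal E\}$. Let $\Phi(b)$ be the Legendre transform of $\Psi$, and put
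$$K=\nabla^2\Phi=(\nabla^2\Psi)^{-1},\qquad \Lambda=-\log\det K,\qquad \mu=e^{a\cdot\nabla\Phi}.$$
As functions of $b$, $\mu$ is homogeneous of degree $1$ and $K$ of degree $-1$. At $b=(1,\eta)$ we have $\mu=p_\eta$. Write $D_a=a\cdot\nabla_b$.

\begin{lemma}\label{lem:H}
At $b=(1,\eta)$ the mean curvature is $H=\mu\,(D_a^2\Phi-D_a\Lambda)$.
\end{lemma}
\begin{proof}
The covariance of $a$ is $K^{-1}-bb^\top$, and $b^\top(\nabla^2\mu)b=0$ by homogeneity. So $H=\tr(K^{-1}\nabla^2\mu)$. Now $\nabla^2\mu=\mu\,(Kaa^\top K+D_aK)$, which gives
$$H=\mu\,\{a^\top Ka+\tr(K^{-1}D_aK)\}=\mu\,(D_a^2\Phi-D_a\Lambda).$$ \qed
\end{proof}

\section{Exponential families with unbiased efficient estimators}

\subsection{The classification}

\begin{theorem}\label{thm:main}
For a regular exponential family the following are equivalent.
\begin{itemize}
\item[(a)] On a nonempty open set of parameters, some estimator in the family is efficient and has bias $o(1/N)$.
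\item[(b)] The mean curvature vanishes on a nonempty open set of parameters.
\item[(c)] $T$ takes finitely many values, and there are marginal totals $X_S$ and nonzero integers $\kappa_S\le1$ such that (\ref{eq:totals}) holds for all positive real $X$.
\item[(d)] $T$ takes finitely many values, and $\hat\mu_j=E[X_j\mid\bar T]$ for every cell, every $N$ and all data. In particular the MLE is exactly unbiased.
\end{itemize}
\end{theorem}

Lemma \ref{lem:bias} gives (a)$\Rightarrow$(b), and (d)$\Rightarrow$(a) is clear. The other two implications are proved below.

\subsection{A linear differential system}

For $x\in\R^r$ and a nonempty $S\subset\{1,\dots,r\}$, write $x_S=\sum_{i\in S}x_i$.

\begin{lemma}\label{lem:pde}
Let $u$ be smooth on a connected open cone $U\subset\R^r$, $r\ge2$, with Hessian homogeneous of degree $-1$. Suppose that
\begin{equation}\label{eq:pde}
\partial_i^2\partial_j u=\partial_i\partial_j^2u\qquad\text{for all }i,j .
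\end{equation}
Then $u=\sum_S\kappa_S\,x_S\log|x_S|+(\text{an affine function})$ for some real constants $\kappa_S$, and $\kappa_S=0$ whenever $x_S$ has a zero in $U$.
\end{lemma}
\begin{proof}
Consider a derivative $\partial^\alpha u$. By (\ref{eq:pde}) we may move one unit of $\alpha$ from an index with $\alpha_i\geq2$ to any other index in $\supp\alpha$. So $\partial^\alpha u$ depends only on $|\alpha|$ and $\supp\alpha$.

For $|\alpha|=r$, and for $|\alpha|=r+1$, every nonempty support occurs. By M\"obius inversion there are unique smooth functions $f_S$ and $h_S$ such that
$$\partial^\alpha u=\sum_{S\supset\supp\alpha}f_S\quad(|\alpha|=r),\qquad
\partial^\alpha u=\sum_{S\supset\supp\alpha}h_S\quad(|\alpha|=r+1).$$
Apply $\partial_i$ to the first formula and compare with the second. By uniqueness, $\partial_if_S=h_S$ for $i\in S$ and $\partial_if_S=0$ for $i\notin S$.

Each $f_S$ is a linear combination of derivatives of order $r$, so it is homogeneous of degree $1-r$. Euler's identity gives $x_Sh_S=(1-r)f_S$. It follows that $x_S^{r-1}f_S$ has zero gradient, and so equals a constant $c_S$. This constant is zero if $x_S$ vanishes somewhere in $U$.

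For $|\alpha|=r$, the derivative $\partial^\alpha(x_S\log|x_S|)$ equals $(-1)^r(r-2)!\,x_S^{1-r}$ if $\supp\alpha\subset S$, and zero otherwise. Put $\kappa_S=(-1)^rc_S/(r-2)!$. Then all derivatives of order $r$ of $u-\sum\kappa_Sx_S\log|x_S|$ vanish, so this function is a polynomial. Its Hessian is a polynomial which is homogeneous of degree $-1$, and is therefore zero. \qed
\end{proof}

\subsection{From zero curvature to marginal totals}

\begin{proof}[of (b)$\Rightarrow$(c)]
Let $\mathcal A\subset\R^r$ be the support of the image of $\nu$ under $a$. The function $D_a^2\Phi-D_a\Lambda$ is polynomial in $a$, and analytic and homogeneous in $b$. So (b) and Lemma \ref{lem:H} give
\begin{equation}\label{eq:minimal}
D_a^2\Phi=D_a\Lambda\qquad\text{on }\mathcal C,\text{ for every }a\in\mathcal A .
\end{equation}

\emph{Step 1: the form of $\Phi$.} The set $\mathcal A$ spans $\R^r$. Choose a basis from it and use the corresponding linear coordinates. Then $\partial_i^2\Phi=\partial_i\Lambda$ for every $i$, and hence
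$$\partial_i^2\partial_j\Phi=\partial_i\partial_j\Lambda=\partial_i\partial_j^2\Phi .$$
By Lemma \ref{lem:pde} there is a finite set $\mathcal F$ of pairwise nonproportional linear forms, with values $0$ and $1$ on the basis and no zeros in $\mathcal C$, such that
\begin{equation}\label{eq:K}
K(b)=\sum_{\ell\in\mathcal F}\kappa_\ell\,\frac{\ell\ell^\top}{\ell(b)},\qquad\kappa_\ell\ne0 .
\end{equation}

\emph{Step 2: the support is finite.} From $\partial_i\Lambda=K_{ii}$ and (\ref{eq:K}) we get $\nabla\Lambda=\sum\kappa_\ell\,\ell/\ell(b)$. For an arbitrary $a\in\mathcal A$, equation (\ref{eq:minimal}) now reads
$$\sum_{\ell\in\mathcal F}\kappa_\ell\,\frac{\ell(a)^2-\ell(a)}{\ell(b)}=0\qquad(b\in\mathcal C).$$
The functions $1/\ell(b)$ are linearly independent. So every $\ell\in\mathcal F$ takes only the values $0$ and $1$ on $\mathcal A$, and in particular is positive on $\mathcal C$. The forms span the dual space because $K$ is nonsingular. In coordinates given by $r$ independent forms from $\mathcal F$, we have $\mathcal A\subset\{0,1\}^r$. Thus $\mathcal A=\{a_1,\dots,a_n\}$ is finite, and each $a_j$ is a vertex of its convex hull.

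\emph{Step 3: the fitted counts.} Put $b=\sum X_ja_j$. Then $\ell(b)$ is the marginal total over $S=\{j:\ell(a_j)=1\}$. Integrating (\ref{eq:K}) gives $\nabla\Phi=\vartheta_0+\sum\kappa_\ell\,\ell\log\ell(b)$ for a constant vector $\vartheta_0$. Therefore
\begin{equation}\label{eq:mu}
\hat\mu_j(b)=c_j\prod_{\ell:\,\ell(a_j)=1}\ell(b)^{\kappa_\ell}
\end{equation}
with constants $c_j>0$. Let $b\to a_j$. The right-hand side tends to $c_j$. The left-hand side tends to $1$, by (\ref{eq:birch}) and because $a_j$ is a vertex. So $c_j=1$.

\emph{Step 4: the exponents are integers.} Fix $\ell\in\mathcal F$. Applying $\ell$ to (\ref{eq:birch}) and using (\ref{eq:mu}), we find
\begin{equation}\label{eq:integer}
\ell(b)^{1-\kappa_\ell}=\sum_{j:\,\ell(a_j)=1}\ \prod_{\ell'\ne\ell}\ell'(b)^{\kappa_{\ell'}\ell'(a_j)} .
\end{equation}
Choose $a\in\mathcal A$ with $\ell(a)=1$, and restrict (\ref{eq:integer}) to a line $s\mapsto b+sa$ with $b\in\mathcal C$. For generic $b$, no other form in $\mathcal F$ vanishes on this line at the zero $s_0$ of $\ell$. Continue both sides from $s>0$ through the upper half-plane. The right-hand side is holomorphic at $s_0$, and hence so is $(s-s_0)^{1-\kappa_\ell}$. Thus $1-\kappa_\ell$ is a nonnegative integer. \qed
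\end{proof}

\subsection{From marginal totals to exact unbiasedness}

\begin{proof}[of (c)$\Rightarrow$(d)]
Put $a_j=(1,t_j)$. Write the totals in (c) as linear forms $\ell\in\mathcal F$ in $b=\sum X_ja_j$, so that (\ref{eq:mu}) holds on $\mathcal C$ with $c_j=1$. This formula shows that $\log\hat\mu_j$ is a linear function of $a_j$. So the uniform distribution on the cells belongs to the family, and the conditional law of $X$ given $b$ is proportional to $1/\prod X_j!$.

Let $L$ be the lattice generated by the $a_j$, and let $b_0$ denote the first coordinate of $b$. For $b\in L$ put
$$Z(b)=\sum_{x\in\mathbb N^n:\ \sum x_ja_j=b}\ \frac1{\prod x_j!}.$$
Then
\begin{equation}\label{eq:rec}
E[X_j\mid b]=\frac{Z(b-a_j)}{Z(b)},\qquad b_0Z(b)=\sum_jZ(b-a_j),
\end{equation}
the first formula holding when $Z(b)>0$. This is the recursion behind the sampler in \cite{mt}.

Define $W(b)=\prod_\ell(\ell(b)!)^{-\kappa_\ell}$ for $b\in L\cap\bar{\mathcal C}$, and $W(b)=0$ at the other points of $L$. We claim that
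\begin{equation}\label{eq:claim}
\hat\mu_j(b)\,W(b)=W(b-a_j)\qquad(b\in L\cap\bar{\mathcal C}).
\end{equation}

If $b-a_j\in\bar{\mathcal C}$, then $\ell(b)\ge1$ for every form occurring in (\ref{eq:mu}). So that formula holds at $b$ by continuity, and it gives (\ref{eq:claim}).

For the other case, note first that every facet of $\bar{\mathcal C}$ is cut out by a form in $\mathcal F$. Indeed, at a relative interior point of the facet, $\hat\mu_i=0$ for every $a_i$ off the facet, by (\ref{eq:birch}). By (\ref{eq:mu}), some $\ell\in\mathcal F$ vanishes at that point. Being nonnegative on the cone, it vanishes on the whole facet. So if $b-a_j\notin\bar{\mathcal C}$, then $\ell(b)<\ell(a_j)$ for some $\ell\in\mathcal F$. This forces $\ell(b)=0$ and $\ell(a_j)=1$. Then $\hat\mu_j(b)=0$ by (\ref{eq:birch}), and both sides of (\ref{eq:claim}) vanish.

Summing (\ref{eq:claim}) over $j$ shows that $W$ satisfies the recursion in (\ref{eq:rec}) on $L\cap\bar{\mathcal C}$. Outside the cone both sides of the recursion are zero. Also $W$ and $Z$ agree for $b_0\le0$, where both are the indicator of the origin. Induction on $b_0$ gives $W=Z$. Comparing (\ref{eq:claim}) with (\ref{eq:rec}) now gives $\hat\mu_j=E[X_j\mid b]$. \qed
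\end{proof}

\subsection{Consequences for the degree}

\begin{corollary}\label{cor:degree}
A family satisfying the conditions of Theorem \ref{thm:main} is a toric model of ML degree one. Up to relabelling the cells and changing the fixed distributions within them, there are only finitely many such families of each dimension. An undirected graphical model, for discrete variables with at least two levels each, satisfies the conditions if and only if its graph is chordal.
\end{corollary}
\begin{proof}
We have seen that the $a_j$ may be taken in $\{0,1\}^r$ and that the family contains the uniform distribution on the cells. This gives finiteness. It also shows that the Zariski closure of the cone over the model is an irreducible toric variety of dimension $r$. The ML degree is the degree of the map $\mu\mapsto\sum\mu_ja_j$ from this variety to $\mathbb C^r$. Formula (\ref{eq:totals}) is a rational section of that map, so the map is birational.

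For a chordal graph the MLE is the product of the clique totals divided by the product of the separator totals, taken with multiplicity \cite{lauritzen}. For any other graph the MLE is not a rational function \cite{gms}. \qed
\end{proof}

\section{Exactly unbiased estimators for algebraic models}

From now on the sample space is $\{1,\dots,n\}$. We write $\Delta$ for the probability simplex, $X$ for the counts and $\bar X=X/N$. A model is a closed set $M\subset\Delta$, and an estimator now estimates the probability vector $p$. Let $V$ be the Zariski closure of $M$ in the affine hull of $\Delta$.

A point $p\in M$ is \emph{smooth} if it lies in the open simplex and $M$ is a smooth submanifold near it. It is \emph{nonsingular} if, in addition, $V$ is nonsingular at $p$ and coincides with $M$ near $p$. We call $M$ \emph{algebraic} if it has nonsingular points.

For $x$ near a smooth point, the likelihood equations have a unique nearby solution $\hat p(x)\in M$, which is smooth in $x$. We recall three standard facts \cite{amari}.
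\begin{enumerate}
\item The asymptotic covariance of $\sqrt N(\hat p(\bar X)-p)$ is $g^{ab}\partial_ap\,\partial_bp^\top$.
\item This vector is asymptotically uncorrelated with $\sqrt N(\bar X-\hat p(\bar X))$.
\item The bias of $\hat p(\bar X)$ is $\beta(p)/N+O(N^{-2})$, where $\beta=\frac12\tr(\Sigma\nabla^2\hat p)$ and $\Sigma=\operatorname{diag}(p)-pp^\top$.
\end{enumerate}
By the first fact and the chain rule, $2\beta-H$ is tangent to $M$. The bias-corrected MLE is $\check p=\hat p-\beta(\hat p)/N$. These estimators are given arbitrary bounded values when $\bar X$ is far from $p$, an event of exponentially small probability.

\subsection{Removing the bias}

Choose generators $f_i=\sum_\alpha f_{i\alpha}x^\alpha$ of the ideal of $V$. Since $\sum x_j=1$, we may take them all homogeneous of one degree $e$. Let $q_i$ be functions on the affine hull of $\Delta$, possibly depending on $N$, whose values are vectors with zero sum. For $N>e$ define
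\begin{equation}\label{eq:tilde}
\tilde p=\bar X+\sum_{i,\alpha}f_{i\alpha}\,\frac{(X)_\alpha}{(N)_e}\;q_i\Big(\frac{X-\alpha}{N-e}\Big),
\end{equation}
where $(N)_e$ and $(X)_\alpha=\prod_j(X_j)_{\alpha_j}$ are falling factorials. For $N\le e$ put $\tilde p=\bar X$.

\begin{lemma}\label{lem:debias}
The estimator $\tilde p$ is exactly unbiased at every point of $M$. Suppose further that it is bounded by a power of $N$. Suppose also that near a nonsingular point $p$ we have $q_i=q_i^0+O(N^{-2})$, with $q_i^0$ smooth and independent of $N$, and that
$$G(x):=x+\sum_if_i(x)q_i^0(x)=\hat p(x)+O(\dist(x,M)^4).$$
Then, for $\bar X$ near $p$,
\begin{equation}\label{eq:expansion}
\tilde p=G(\bar X)+N^{-1}B(\bar X)+O(N^{-2}),
\end{equation}
where $B$ is smooth and $B=-\beta$ on $M$.
\end{lemma}
\begin{proof}
Substituting $X'=X-\alpha$ in the multinomial sum gives
$$E_p[\tilde p]=p+\sum_if_i(p)\,E_p\big[q_i(X'/(N-e))\big],$$
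where $X'$ is multinomial with sample size $N-e$. This proves unbiasedness.

With $q_i^0$ in place of $q_i$, the right-hand side of (\ref{eq:tilde}) is a smooth function of $(\bar X,1/N)$ which equals $G(\bar X)$ at $1/N=0$. This gives (\ref{eq:expansion}). Taking expectations at a point $p'\in M$ near $p$ gives $p'=p'+(\beta(p')+B(p'))/N+o(1/N)$, so $B=-\beta$ on $M$. \qed
\end{proof}

\subsection{A rational estimator}

\begin{theorem}\label{thm:rational}
Let $V$ be irreducible and let $p_0\in M$ be nonsingular. There are a polynomial $Q$ with $Q(p_0)\ne0$ and an estimator $\tilde p$ with the following properties.
\begin{itemize}
\item[(i)] For $N>e$ it is one fixed rational function of the counts, with no pole on the data.
\item[(ii)] It is exactly unbiased on $M$ for every $N$.
\item[(iii)] At every nonsingular point with $Q(p)\neq0$, its mean squared error matrix equals that of the bias-corrected MLE up to $o(N^{-2})$.
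\end{itemize}
The estimator need not take values in $M$, or even in $\Delta$.
\end{theorem}
\begin{proof}
Let $c$ be the codimension of $V$, and number the generators so that $\diff f_1,\dots,\diff f_c$ are independent at $p_0$. By Cramer's rule there are polynomial vector fields $v_a$, annihilated by these differentials, which form a basis of the tangent space at $p_0$. The likelihood equations for $y=\hat p(x)$ are
$$f_i(y)=0\quad(i\le c),\qquad \sum_j(x_j-y_j)\,v_{aj}(y)/y_j=0\quad\text{for all }a .$$
Their Jacobian with respect to $y$ is invertible at $x=y=p_0$, because the Fisher metric is positive definite.

Let $G(x)$ be the result of two Newton steps started at $y=x$. It is a rational map, regular at $p_0$, and equal to the identity on $V$. Choose a common denominator $Q$ with $Q(p_0)\neq0$, divisible by the numerator of the Jacobian determinant at $y=x$. Near any nonsingular point where $Q\ne0$, quadratic convergence gives $G=\hat p+O(\dist(x,M)^4)$. The coordinates of $Q\,(G-x)$ are polynomials vanishing on $V$, so $G-x=\sum f_iP_i/Q$ with polynomial $P_i$.

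Use (\ref{eq:tilde}) with $q_i=P_iQ/(Q^2+N^{-2})$. Then (i) holds, $\tilde p=O(N)$, and Lemma \ref{lem:debias} applies with $q_i^0=P_i/Q$. It gives (ii), and also
$$\tilde p-\check p=N^{-1}\,\nabla B(p)\,(\bar X-\hat p)+R_N,\qquad E|R_N|^2=O(N^{-4}).$$
Thus $E|\tilde p-\check p|^2=O(N^{-3})$. The cross term between $\check p-p$ and $R_N$ is $O(N^{-5/2})$. The remaining cross term is $o(N^{-2})$, because $\sqrt N(\check p-p)$ and $\sqrt N(\bar X-\hat p)$ are asymptotically uncorrelated. This proves (iii). \qed
\end{proof}

\section{The cost of staying in the model}

Fix any inner product $\langle\cdot,\cdot\rangle$ on the vectors with zero sum, and use squared distance as the loss. At a smooth point $p$ the Cram\'er--Rao bound is $C(p)/N$, where $C(p)=g^{ab}\langle\partial_ap,\partial_bp\rangle$. The \emph{Voronoi cell} of $p$, translated to the origin, is
$$\Vor(p)=\{v:\ 2\langle v,y-p\rangle\le|y-p|^2\ \text{ for all }y\in M\}.$$
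It consists of the vectors $v$ such that $p$ is a point of $M$ nearest to $p+v$. See \cite{crsw} for Voronoi cells of varieties. Put
\begin{equation}\label{eq:price}
\pi(p)=\sup_{v\in\Vor(p)}\langle v,-H(p)\rangle\in[0,\infty].
\end{equation}

The cell lies in the normal space of $M$ at $p$ for the chosen inner product. It contains a ball about the origin of that space, because $M$ is compact and is smooth near $p$. So $\pi(p)=0$ exactly when $H(p)$ is tangent to $M$. By (\ref{eq:H}) this means $H(p)=0$.

\begin{theorem}\label{thm:price}
(i) Let $p$ be a smooth point of $M$. Let $U_N$ be estimators with values in $M$, possibly randomized, whose bias is $o(1/N)$ uniformly on a neighbourhood of $p$ in $M$. Then
$$\liminf_{N\to\infty}N\,E_p|U_N-p|^2\ \ge\ C(p)+\pi(p).$$
(ii) Suppose that $M$ contains the vertices of $\Delta$. There are randomized estimators $U_N$ with values in $M$, exactly unbiased on $M$ for every $N$, such that
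$$N\,E_p|U_N-p|^2\longrightarrow C(p)+\pi(p)<\infty$$
at every nonsingular point $p$.
\end{theorem}

\begin{proof}[of (i)]
Passing to a subsequence, we may assume that $NE_p|U_N-p|^2$ has a finite limit. Choose a chart $u\mapsto p(u)$ with $p(0)=p$ and $\Pi(p(u)-p)=u$ for a linear map $\Pi$. Put $Y_N=\sqrt N\,\Pi(U_N-p)$, which is bounded in $L^2$.

Let $s_N$ be the score at $p$ divided by $\sqrt N$, and let $L_h$ be the likelihood ratio of $p(h/\sqrt N)$ to $p$. The bias condition gives $E[Y_N(L_h-1)]\to h$. Direct calculation gives $E[L_h^2]\to e^{h^\top gh}$ and $E[L_h\,h\cdot s_N]\to h^\top gh$, so
$$E(L_h-1-h\cdot s_N)^2\longrightarrow e^{h^\top gh}-1-h^\top gh=O(|h|^4).$$
Letting $h\to0$, we conclude that $E[Y_Ns_N^\top]\to I$.

For small $\delta>0$, let $Y_N'=Y_N$ if $|U_N-p|\le\delta$ and $Y_N'=0$ otherwise. The discarded event has probability tending to zero, and $s_N$ has bounded fourth moments. By H\"older's inequality, $E[Y_N's_N^\top]\to I$ as well. Since $E[s_Ns_N^\top]=g$, the Cauchy--Schwarz inequality gives
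\begin{equation}\label{eq:cr}
E[Y_N'Y_N'^\top]\succeq g^{-1}-o(1).
\end{equation}

Now take $v\in\Vor(p)$ and put $\lambda(y)=|y-p|^2-2\langle v,y-p\rangle$. This function is nonnegative on $M$, and
$$\lambda(p(u))=A_{ab}u^au^b+O(|u|^3),\qquad A_{ab}=\langle\partial_ap,\partial_bp\rangle-\langle v,\partial_a\partial_bp\rangle .$$
Hence $A$ is positive semidefinite. The bias condition at $p$ gives
$$NE|U_N-p|^2=NE\lambda(U_N)+o(1)\ge E[Y_N'^\top AY_N']-O(\delta)+o(1).$$
Use (\ref{eq:cr}) and let $\delta\to0$. The limit is at least $g^{ab}A_{ab}=C(p)-\langle v,H\rangle$. Finally take the supremum over $v$. \qed
\end{proof}

\begin{proof}[of (ii)]
We construct an unbiased estimator in $\Delta$ and then round it to $M$.

\emph{Step 1: an unbiased estimator in the simplex.} Let $M^\circ$ be the set of nonsingular points. Choose a neighbourhood $O$ of $M^\circ$ in the open simplex, with $O\cap V=M^\circ$, on which $\hat p:O\to M^\circ$ is smooth. There are smooth $q_i^0$ on $O$ with $\hat p(x)-x=\sum f_i(x)q_i^0(x)$. They exist locally, by Hadamard's lemma on $V$ and by division off $V$, and a partition of unity combines the local choices.

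Let $\chi_k$ be smooth functions with values in $[0,1]$ and compact support in $O$, eventually equal to $1$ on each compact subset of $O$. Use (\ref{eq:tilde}) with $q_i=\chi_kq_i^0$. For fixed $k$, the result equals $\bar X$ outside an $O(1/N)$ neighbourhood of $\supp\chi_k$. Inside that neighbourhood it is within $O(1/N)$ of $(1-\chi_k)\bar X+\chi_k\hat p$, which stays in a compact subset of the open simplex. So it lies in $\Delta$ for large $N$.

Let $k=k_N\to\infty$ so slowly that the estimator always lies in $\Delta$, using $\bar X$ for the first values of $N$. The resulting $\tilde p$ is exactly unbiased. By Lemma \ref{lem:debias}, near each $p\in M^\circ$,
\begin{equation}\label{eq:near}
\tilde p=\hat p(\bar X)+N^{-1}B(\bar X)+O(N^{-2}),\qquad B(p)=-\beta(p).
\end{equation}
In particular $NE_p|\tilde p-p|^2\to C(p)$.

\emph{Step 2: rounding.} For $y\in\Delta$, let $\Gamma(y)$ be the least value of $E|U-y|^2$ over random points $U\in M$ with $E[U]=y$. Such points exist because $M$ contains the vertices, and the minimum is attained by compactness. The function $\Gamma(y)+|y|^2$ is the convex envelope of $|\cdot|^2$ restricted to $M$, for any choice of origin in the affine hull. Convex duality therefore gives
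\begin{equation}\label{eq:dual}
\Gamma(y)=\sup_x\,\{\dist(x,M)^2-|x-y|^2\},
\end{equation}
where $x$ ranges over the affine hull. Given the data, draw $U_N$ from an optimal distribution for $y=\tilde p$. Then $U_N$ is exactly unbiased, and
$$E_p|U_N-p|^2=E_p|\tilde p-p|^2+E_p\Gamma(\tilde p).$$

\emph{Step 3: the cost of rounding.} Put the origin at $p$, and let the ball of radius $\rho$ about it lie in $\Delta$, the convex hull of $M$. For $|y|\le\rho/2$, the expression in (\ref{eq:dual}) equals
$$\min_{m\in M}\{|m|^2-|y|^2-2\langle x,m-y\rangle\}\le\text{const}-\rho|x| .$$
So the supremum is attained in a fixed ball. Write $y=m+w$ with $m\in M$, and let $x$ be a maximizer. Then
\begin{equation}\label{eq:gamma}
0\le\Gamma(y)\le\{\dist(x,M)^2-|x-m|^2\}+2\langle x-m,w\rangle ,
\end{equation}
and the term in braces is nonpositive. Hence $\Gamma(y)=O(|w|)$.

Suppose that $m_N\to p$ and $Nw_N\to-\beta(p)$. By (\ref{eq:gamma}) the term in braces tends to zero, so every limit point $x$ of the maximizers satisfies $x-p\in\Vor(p)$. As $2\beta-H$ is tangent to $M$, we obtain
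$$\limsup N\,\Gamma(m_N+w_N)\le\pi(p).$$

Apply this to (\ref{eq:near}), using $\bar X\to p$ almost surely. The variable $N\Gamma(\tilde p)$ is bounded while $\bar X$ is near $p$, and the complementary event has exponentially small probability. Fatou's lemma shows that $\limsup NE_p\Gamma(\tilde p)$ is finite and at most $\pi(p)$. Part (i) gives the reverse inequality. \qed
\end{proof}

\begin{corollary}
For a log-linear model of ML degree at least two, $\pi>0$ on a dense open subset of the model. For the closure of a nonchordal discrete graphical model, the least asymptotic risk of an unbiased estimator with values in the model is $C+\pi$ at every strictly positive point. It exceeds the Cram\'er--Rao bound on a dense open set.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main} and Corollary \ref{cor:degree}, the continuous vector field $H$ vanishes on no open set. The closure of a graphical model contains the point masses, and its strictly positive points are nonsingular. Now apply Theorem \ref{thm:price}. \qed
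\end{proof}

\section{Examples}

\subsection{Example: one binomial constraint}

\begin{itemize}
\item[\textbullet] Statistical model: the closure of the positive solutions of
$$p_1\cdots p_k=p_{k+1}\cdots p_{2k},\qquad k\geq2 .$$
For $k=2$ this is independence in a $2\times2$ table. For $k=3$ it is quasi-independence in a $3\times3$ table without its diagonal. For $k=4$ it is the model of no three-way interaction in a $2\times2\times2$ table.

\item[\textbullet] Mean curvature. Put $z_j=1/p_j$, and let $\sigma_j=1$ for $j\le k$ and $\sigma_j=-1$ otherwise. The Fisher normal direction is $\sigma$, and $D_{a_j}^2\Phi=z_j-z_j^2/\sum_iz_i$. Since $\sum\sigma_ja_j=0$, Lemma \ref{lem:H} gives
$$H=\frac{2\{e_2(z_1,\dots,z_k)-e_2(z_{k+1},\dots,z_{2k})\}}{(z_1+\dots+z_{2k})^2}\;\sigma ,$$
where $e_2$ is the second elementary symmetric polynomial. This vanishes identically on the model only for $k=2$.

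\item[\textbullet] Cost. Suppose that $H(p)\ne0$, and let $\mathbf n$ be the unit normal with $\langle\mathbf n,H\rangle<0$. Let $R$ be the radius of the largest open ball on that side which is tangent to $M$ at $p$ and misses $M$. Then $\pi(p)=R\,|\langle\mathbf n,H\rangle|$.
\end{itemize}

\subsection{Example: the Hardy--Weinberg curve}

\begin{itemize}
\item[\textbullet] Statistical model: $p(u)=((1-u)^2,\,2u(1-u),\,u^2)$ for $0\le u\le1$.

\item[\textbullet] Estimator. The ML degree is one, with $\hat\mu_1=(2X_1+X_2)^2/(4N)$. The form $2X_1+X_2$ is not a multiple of a marginal total. Accordingly $H=u(1-u)(1,-2,1)\neq0$ for $0<u<1$, so ML degree one alone does not imply unbiasedness.

\item[\textbullet] Cost. The curve lies on the boundary of its convex hull, and $H$ points to the inner side. The Voronoi cell contains the whole outer normal ray, so $\pi=\infty$. No estimator on the curve has both locally uniform bias $o(1/N)$ and mean squared error $O(1/N)$ at an interior parameter value.
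\end{itemize}

\section{Discussion}

Within exponential families, degree and bias are not in competition. If an efficient estimator in the model has bias $o(1/N)$ on an open set, then the ML degree is already one and the MLE has no bias at all. In the remaining log-linear models the real choice is between leaving the model and accepting a larger risk. Theorems \ref{thm:rational} and \ref{thm:price} describe the two options for the algebraic models to which they apply.

Theorem \ref{thm:main} does not extend as stated to curved families. A model which is linear in the probabilities has $H=0$, and may have ML degree larger than one. We do not know whether vanishing of the bias to all orders forces ML degree one for a curved algebraic model. A related question concerns Gaussian linear concentration models, with the bias measured on the covariance matrix only. Our argument does not cover that case.

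Finally, condition (c) characterizes the families by the form of their MLE, and there are finitely many in each dimension. It would be useful to have a recursive construction of all the set systems which occur, extending the construction of chordal graphs by adding simplicial vertices.

\begin{thebibliography}{99}

\bibitem{amari}
Amari, S., ``Differential-Geometrical Methods in Statistics'', Springer, 1985.

\bibitem{bn}
Barndorff-Nielsen, O., ``Information and Exponential Families in Statistical Theory'', Wiley, 1978.

\bibitem{crsw}
Cifuentes, D., Ranestad, K., Sturmfels, B. and Weinstein, M., ``Voronoi cells of varieties'', {\it J. Symbolic Comput.}, vol.~109, pp. 351--366, 2022.

\bibitem{cm}
Cordeiro, G.M. and McCullagh, P., ``Bias correction in generalized linear models'', {\it J. Roy. Statist. Soc. B}, vol.~53, pp. 629--643, 1991.

\bibitem{dms}
Duarte, E., Marigliano, O. and Sturmfels, B., ``Discrete statistical models with rational maximum likelihood estimator'', {\it Bernoulli}, vol.~27, pp. 135--154, 2021.

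\bibitem{gms}
Geiger, D., Meek, C. and Sturmfels, B., ``On the toric algebra of graphical models'', {\it Ann. Statist.}, vol.~34, pp. 1463--1492, 2006.

\bibitem{gh}
Gorman, J.D. and Hero, A.O., ``Lower bounds for parametric estimation with constraints'', {\it IEEE Trans. Inform. Theory}, vol.~36, pp. 1285--1301, 1990.

\bibitem{hoeffding}
Hoeffding, W., ``Range preserving unbiased estimators in the multinomial case'', {\it J. Amer. Statist. Assoc.}, vol.~79, pp. 712--714, 1984.

\bibitem{huh}
Huh, J., ``Varieties with maximum likelihood degree one'', {\it J. Algebraic Statistics}, vol.~5, pp. 1--17, 2014.

\bibitem{km}
Kagan, A.M. and Malinovsky, Y., ``On the Nile problem by Sir Ronald Fisher'', arXiv:1302.0924, 2013.

\bibitem{kw}
Kobayashi, K. and Wynn, H.P., ``Computational algebraic methods in efficient estimation'', arXiv:1310.6515, 2013.

\bibitem{komaki}
Komaki, F., ``On asymptotic properties of predictive distributions'', {\it Biometrika}, vol.~83, pp. 299--313, 1996.

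\bibitem{lauritzen}
Lauritzen, S.L., ``Graphical Models'', Oxford University Press, 1996.

\bibitem{mt}
Mano, S. and Takayama, N., ``Direct sampling from conditional distributions by sequential maximum likelihood estimations'', arXiv preprint, 2025.

\bibitem{mccormack}
McCormack, A., ``On the existence of unbiased hypothesis tests: an algebraic approach'', arXiv:2506.08259, 2025.

\bibitem{pw}
Pag\`es, G. and Wilbertz, B., ``Intrinsic stationarity for vector quantization: foundation of dual quantization'', {\it SIAM J. Numer. Anal.}, vol.~50, pp. 747--780, 2012.

\bibitem{sls}
Somekh-Baruch, A., Leshem, A. and Saligrama, V., ``On the non-existence of unbiased estimators in constrained estimation problems'', {\it IEEE Trans. Inform. Theory}, vol.~64, pp. 5549--5554, 2018.

\bibitem{wijsman}
Wijsman, R.A., ``Incomplete sufficient statistics and similar tests'', {\it Ann. Math. Statist.}, vol.~29, pp. 1028--1045, 1958.

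\end{thebibliography}
\end{document}
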